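\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pen}{\textsf{pen}}
\newcommand{\df}{\textsf{df}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}

\title{Poisson Matrix Recovery and Completion\\ without a Minimum Intensity or a Correct Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a $d_1$-by-$d_2$ matrix of counts can be predicted, in log-likelihood, relative to the best low-rank Poisson model. We construct a rule whose leave-one-out log-likelihood, on every data set and for every $r$, is at least the maximized log-likelihood of the rank-$r$ model with intensities in $[0,\alpha]$ minus $\mathcal{O}(r(d_1+d_2)\log(2+\alpha))$. The method gives Kullback-Leibler oracle inequalities with leading constant one for matrix completion under any unknown sampling distribution, and for matrix recovery under any nonnegative sensing operator. They need no lower bound on the intensities, contain no logarithm of the dimensions or of the sample size, and are matched by lower bounds up to absolute constants. These results follow from two general theorems. The first determines the minimax leave-one-out regret of an arbitrary discrete statistical model within a factor of $12$, through a tilted Kraft inequality. The second shows that this regret is at most $N(30+4\log k)$ whenever the probabilities are polynomials of degree $k$ in $N$ parameters. In contrast, a logarithmic factor is unavoidable when the logarithm of the intensity matrix has low rank. The rule is explicit but not computationally efficient.
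\end{abstract}

\section{Introduction}

Low-rank Poisson models are used for photon-limited images, traffic counts and word frequencies. In these applications many intensities are close to zero, the entries are sampled unevenly, and the model is only an approximation. A fitted model is usually judged by the likelihood it assigns to held-out counts, that is, by Kullback-Leibler (KL) divergence.

Cao and Xie \cite{CX} analyzed maximum likelihood for two such problems: recovery of a matrix $M$ from Poisson measurements of linear functionals, and completion from Poisson observations of about $m$ entries. For recovery they proved a regret bound for a penalty satisfying the Kraft inequality, following \cite{RWHM}. For completion they bounded the KL and squared errors over a nuclear norm ball with $\beta\le M_{ij}\le\alpha$. They singled out two features of the Poisson case. One is the minimum intensity $\beta>0$. The other is a logarithmic gap between upper and lower bounds, which also appears in the work of Lafond \cite{Lafond} and which they conjectured to be inherent. They further suspected that the rate depends on whether entries are sampled with replacement.

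Later work has clarified the picture for norm losses. The likelihood bounds of \cite{SJHG} still have both features. McRae and Davenport \cite{MD} obtained the minimax Frobenius rate for rank-$r$ matrices under uniform sampling, without $\beta$ and up to additive logarithmic terms, and called for bounds in statistical divergences. Jain and Orlitsky \cite{JO} gave a nearly optimal polynomial-time estimator in $\ell_1$. Neither norm controls the KL divergence. The KL bounds we know of for low-rank models without a minimum intensity, such as \cite{FOO} and those derived from the covering method of \cite{YB}, lose a logarithm.

In this paper we show that, for models constrained by rank, neither feature is necessary and the model need not be correct. We give a rule that produces a distribution $\hp_{ij}$ for the count at entry $(i,j)$ from the other observed counts. For every index set $\Omega$, all counts $Y_{ij}$, every $r\ge1$ and every $X\in[0,\alpha]^{d_1\times d_2}$ of rank at most $r$,
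\begin{equation}
\sum_{(i,j)\in\Omega}\log \hp_{ij}(Y_{ij})\ \ge\ \sum_{(i,j)\in\Omega}\log\frac{e^{-X_{ij}}X_{ij}^{Y_{ij}}}{Y_{ij}!}\ -\ r(d_1+d_2)\big(33+4\log(2+\alpha)\big).
\label{eq:headline}
\end{equation}
This is a deterministic inequality, so it applies to uneven sampling, with or without replacement. It leads to the minimax KL risk of Poisson matrix completion, up to absolute constants in all of $d_1,d_2,r,m,\alpha$. For matrix recovery we obtain an oracle inequality with leading constant one and remainder $30\,r(d_1+d_2)$, for every sensing operator and with no bound on the entries.

Inequality (\ref{eq:headline}) has the form of Akaike's criterion \cite{Akaike}. Stone \cite{Stone} showed that in a regular, correctly specified model the leave-one-out log-likelihood is asymptotically the maximized log-likelihood minus the number of parameters. We determine which penalties can be guaranteed on \emph{every} data set, for an arbitrary model (Theorem~\ref{thm:char}). This plays the role for leave-one-out prediction that Shtarkov's theorem \cite{Shtarkov} plays for sequential prediction. We then show that a multiple of the number of parameters can be guaranteed for all polynomial models (Theorem~\ref{thm:poly}). These include topic models, latent class models and hidden Markov models, which are neither convex nor regular.

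The closest general results are the following. Leave-one-out regret was studied by Forster and Warmuth \cite{FW} for the Bernoulli and Gaussian families and for linear regression. Fogel and Feder \cite{FF} proposed it as a minimax criterion under logarithmic loss, and treated the multinomial family and VC classes. Mourtada and Ga\"iffas \cite{MG} obtained logarithm-free excess risk under misspecification for particular families, including the Gaussian linear model. Recently Compton et al.\ \cite{CLMQZ} removed the logarithm from the KL risk for mixtures of finitely many known densities with unbounded ratios, by localizing the method of \cite{YB}. Their argument uses convexity of the model, and its extension to a misspecified model has additional logarithmic factors. For the expected risk, Theorem~\ref{thm:poly} needs neither convexity nor a correct model.

Our results are statistical. We do not give a polynomial-time algorithm, and we do not analyze the nuclear norm relaxation of \cite{CX}.

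Section~\ref{sec:form} formulates the problems, Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:alg} describes the estimators. The proofs are in the appendices.

We write $\set{d}=\{1,\dots,d\}$ and $\R_+=[0,\infty)$. Logarithms are natural. The Poisson mass function is $\phi_u(y)=e^{-u}u^y/y!$. The KL divergence between distributions is $\KL(p\|q)$, and $D(u\|v)=\KL(\phi_u\|\phi_v)=u\log(u/v)-u+v$. We measure the size of a $d_1$-by-$d_2$ matrix $X$ by
\[
\df(X)\triangleq(d_1+d_2)\max\{1,\rank(X)\}.
\]
The letter $c$ without a subscript denotes a positive absolute constant, and $\asymp$ denotes equality up to absolute constant factors.

\section{Formulation}\label{sec:form}

\subsection{Matrix recovery}

Let $A_1,\dots,A_m\in\R_+^{d_1\times d_2}$ be any known nonzero matrices, and put $[\cA X]_i=\mathrm{tr}(A_i^\intercal X)$. For an unknown $M\in\R_+^{d_1\times d_2}$ we observe independent counts $y_i\sim\mathrm{Poisson}([\cA M]_i)$. As $\cA$ is arbitrary, $M$ need not be identifiable. We therefore use as loss the KL divergence between the laws of the measurements,
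\[
D_{\cA}(M\|X)\triangleq\sum_{i=1}^m D([\cA M]_i\|[\cA X]_i).
\]
Denoising is the case where $\cA$ lists the entries.

\subsection{Matrix completion}

Each entry belongs to $\Omega$ independently with an unknown probability $\pi_{ij}$, and $m=\sum_{i,j}\pi_{ij}>0$. We observe $\Omega$ and independent counts $Y_{ij}\sim\mathrm{Poisson}(M_{ij})$ for $(i,j)\in\Omega$. An estimator may return a matrix $\hM$ of intensities or an array $\hp=(\hp_{ij})$ of distributions. The losses are
\[
D_\pi(M\|\hM)\triangleq\frac1m\sum_{i,j}\pi_{ij}D(M_{ij}\|\hM_{ij}),\qquad
D_\pi(M\|\hp)\triangleq\frac1m\sum_{i,j}\pi_{ij}\KL(\phi_{M_{ij}}\|\hp_{ij}).
\]
Under uniform sampling, $\pi_{ij}=m/(d_1d_2)$, the first is the average KL divergence used in \cite{CX}. For minimax statements we use the class
\[
\cS\triangleq\{X\in[0,\alpha]^{d_1\times d_2}:\rank(X)\le r\},\qquad \alpha>0,\quad 1\le r\le\min\{d_1,d_2\}.
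\]

\subsection{Relation of the two formulations}

Both problems reduce to predicting one observation from the others. Let $\cX$ and $\cY$ be countable sets of covariates and labels. A \emph{model} is a nonempty family of conditional distributions $p_\theta(y|x)$, $\theta\in\Theta$. In completion, $x$ is an entry and $y$ is its count. In recovery there is no covariate, and $y$ is the index of the measurement that registers a given photon.

A \emph{rule} assigns a conditional distribution $\hp_Z(y|x)$ to each finite multiset $Z$ of pairs. A \emph{penalty} is a function $\pen:\Theta\to\R_+$. For $n_0\in\{1,2,\dots,\infty\}$, we call a penalty \emph{achievable up to size $n_0$} if some rule satisfies
\begin{equation}
\sum_{a=1}^n\log\frac1{\hp_{Z\setminus a}(y_a|x_a)}\ \le\ \sum_{a=1}^n\log\frac1{p_\theta(y_a|x_a)}+\pen(\theta)
\label{eq:loo}
\end{equation}
for all $\theta$ and all data sets $Z=\{(x_a,y_a)\}_{a=1}^n$ with $n\le n_0$. Here $Z\setminus a$ is $Z$ without its $a$th pair. The infimum of the achievable constant penalties is the \emph{minimax leave-one-out regret}.

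Suppose the pairs are random and exchangeable, for instance i.i.d.\ from an arbitrary law. Taking expectations in (\ref{eq:loo}) gives
\begin{equation}
\E\log\frac1{\hp_{Z\setminus n}(y_n|x_n)}\ \le\ \inf_\theta\left\{\E\log\frac1{p_\theta(y_n|x_n)}+\frac{\pen(\theta)}n\right\}.
\label{eq:risk}
\end{equation}
Conversely, (\ref{eq:risk}) for a random permutation of a fixed data set is (\ref{eq:loo}).

We say that a penalty satisfies the \emph{tilted Kraft inequality up to size $n_0$} if
\begin{equation}
\sum_{y\in\cY^n}\ \sup_{\theta\in\Theta}\ e^{-\pen(\theta)}\prod_{a=1}^n p_\theta(y_a|x_a)^{3/4}\,q_a(y_a)^{1/4}\ \le\ 1
\label{eq:kraft}
\end{equation}
for all $n\le n_0$, all $x_1,\dots,x_n\in\cX$ and all distributions $q_1,\dots,q_n$ on $\cY$. By H\"older's inequality, the usual Kraft inequality $\sum_\theta e^{-\pen(\theta)}\le1$ implies (\ref{eq:kraft}). Unlike it, (\ref{eq:kraft}) does not require $\Theta$ to be discretized.

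\section{Performance Bounds}\label{sec:bounds}

\subsection{General models}

\begin{theorem}[General models; characterization of the regret]\label{thm:char}
For every model, every penalty and every $n_0$, the following hold up to size $n_0$.
\begin{enumerate}
\item If $\pen$ satisfies the tilted Kraft inequality, then $4\,\pen$ is achievable.
\item If $\pen$ is achievable, then $3\,\pen$ satisfies the tilted Kraft inequality.
\end{enumerate}
In particular, the minimax leave-one-out regret lies between $K/3$ and $4K$, where
\[
K=\log\ \sup_{n\le n_0}\ \sup_{(x_a),(q_a)}\ \sum_{y\in\cY^n}\sup_{\theta}\prod_{a=1}^n p_\theta(y_a|x_a)^{3/4}q_a(y_a)^{1/4}.
\]
\end{theorem}

The idea of the first part is as follows. Sequential prediction competes with $p_\theta$ at the price of the logarithm of Shtarkov's sum, which typically grows like $\log n$. Inequality (\ref{eq:kraft}) says that the geometric mean of $p_\theta$ and any fixed predictor $q$ costs only $\pen(\theta)$ to compete with. We take $q$ to be the same rule trained on half of the data. Its excess loss per observation is twice our target, but it enters with weight $1/4$, so the recursion closes. The second part uses the split likelihood ratio of \cite{WRB}.

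\subsection{Polynomial models}

Let $\Theta$ be any subset of $\R^N$, and let $N,k\ge1$. We consider two kinds of models, each with a constant $L$.
\begin{itemize}
\item[(P1)] For all $x,y$, the probability $p_\theta(y|x)$ is a polynomial in $\theta$ of degree at most $k$. Put $L=1$.
\item[(P2)] For all $x$, we have $p_\theta(\cdot|x)=\phi_{g_x(\theta)}$, where $g_x$ is a polynomial of degree at most $k$ that maps $\Theta$ into $[0,\alpha]$. Put $L=4+2\alpha$.
\end{itemize}

\begin{lemma}[Tilted sum]\label{lem:sum}
Under (P1) or (P2), for all $n$, all $x_1,\dots,x_n$ and all distributions $q_1,\dots,q_n$,
\[
\sum_{y\in\cY^n}\sup_{\theta\in\Theta}\prod_{a=1}^n p_\theta(y_a|x_a)^{3/4}q_a(y_a)^{1/4}\le 6\,(273\,kL)^N.
\]
\end{lemma}

The sum is an exponential moment of a log-likelihood ratio. For the full multinomial family, a bound free of $n$ is due to Agrawal \cite{Agrawal}. To prove the lemma we expand the likelihood around $q$, as in low-degree analyses of testing \cite{KWB}. At total squared Hellinger distance $u$ from $q$, the likelihood is close to a polynomial in $\theta$ of degree $\mathcal{O}(kLu)$, whatever $n$ is. We then bound the supremum of these polynomials by counting dimensions, in the spirit of \cite{Barvinok}.

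\begin{theorem}[Polynomial models; regret bound]\label{thm:poly}
Under (P1) or (P2), the constant penalty $N(30+4\log(kL))$ is achievable for all sizes. In particular, given $n$ i.i.d.\ pairs from any distribution, the expected logarithmic loss of the rule on a new pair exceeds that of the best $p_\theta$ by at most
\[
\frac{N(30+4\log(kL))}{n+1}.
\]
\end{theorem}

\begin{remark}
Condition (P1) holds for mixtures of $N$ known distributions with $k=1$, and for rank-$r$ joint or conditional probability matrices with $N=r(d_1+d_2)$ and $k=2$. It holds for mixtures of $r$ product distributions on $\set{d}^k$ with $N=rkd$, and for hidden Markov sequences of length $T$ with $k=2T$.
\end{remark}

\begin{remark}
The dependence on $N$ and $k$ is optimal. Take $\cX=\set{N}$, $\cY=\{0,\dots,k\}$, $\Theta=\cY^N$, and let $p_\theta(\cdot|x)$ be the point mass at $\theta_x$. Lagrange interpolation gives (P1). Let each covariate appear once, with independent uniform labels. Every rule has expected leave-one-out loss at least $N\log(k+1)$, while the best $\theta$ has loss zero.
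\end{remark}

\subsection{Matrix recovery}

\begin{theorem}[Matrix recovery; regret bound]\label{thm:rec}
For every $\cA$ there is an estimator $\hM\in\R_+^{d_1\times d_2}$ such that, for all $M\in\R_+^{d_1\times d_2}$,
\[
\E\,D_{\cA}(M\|\hM)\le\inf_{X\in\R_+^{d_1\times d_2}}\big\{D_{\cA}(M\|X)+30\,\df(X)\big\}.
\]
For denoising and $1\le r\le\min\{d_1,d_2\}$, every estimator has risk at least $c\,r(d_1+d_2)$ at some $M$ of rank at most $r$.
\end{theorem}

\begin{remark}
The regret bound of \cite{CX} concerns the Frobenius error under one random design. It assumes a known total intensity and a lower bound on the entries. Its approximation term is multiplied by $\mathcal{O}(m)$, and its penalty carries a logarithm of the dimension. Theorem~\ref{thm:rec} shows that none of these is needed when the error is measured by the likelihood.
\end{remark}

\subsection{Matrix completion}

Put $c_\alpha\triangleq4\log(3000(2+\alpha))$. Then $c_\alpha\le33+4\log(2+\alpha)$, so the next theorem contains (\ref{eq:headline}).

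\begin{theorem}[Matrix completion; regret bound]\label{thm:loo}
Consider the model $p_X(\cdot\,|\,i,j)=\phi_{X_{ij}}$, $X\in[0,\alpha]^{d_1\times d_2}$. The penalty $c_\alpha\,\df(X)$ is achievable for all sizes.
\end{theorem}

\begin{theorem}[Matrix completion; upper bound]\label{thm:up}
There is an estimator $\hp$, not depending on $\pi$, such that for all $\pi$, all $M\in\R_+^{d_1\times d_2}$ and all $X\in[0,\alpha]^{d_1\times d_2}$,
\begin{equation}
\E\,D_\pi(M\|\hp)\le D_\pi(M\|X)+c_\alpha\frac{\df(X)}m.
\label{eq:up1}
\end{equation}
For each $\epsilon\in(0,1]$ there is also an estimator $\hM\in[0,\alpha]^{d_1\times d_2}$, not depending on $\pi$, such that for all $\pi$ and all $M,X\in[0,\alpha]^{d_1\times d_2}$,
\begin{equation}
\E\,D_\pi(M\|\hM)\le e^{\epsilon}\left[D_\pi(M\|X)+37\max\Big\{1,\frac\alpha\epsilon\Big\}\frac{\df(X)}m\right].
\label{eq:up2}
\end{equation}
\end{theorem}

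\begin{remark}
Theorem~\ref{thm:loo} allows repeated entries. By (\ref{eq:risk}), it gives the remainder $c_\alpha\df(X)/(m+1)$ when $m$ entries are drawn with replacement from any distribution. The counts may have any law, so they may be overdispersed.
\end{remark}

\begin{theorem}[Matrix completion; minimax rates]\label{thm:low}
Let the sampling be uniform with $m\le d_1d_2/2$, and put $\rho=r(d_1+d_2)/m$. Then
\begin{align}
\inf_{\hM}\sup_{M\in\cS}\E\,D_\pi(M\|\hM)&\asymp\min\{\alpha,(1+\alpha)\rho\},\label{eq:rateKL}\\
\inf_{\hM}\sup_{M\in\cS}\frac{\E\|M-\hM\|_F^2}{d_1d_2}&\asymp\alpha\min\{\alpha,(1+\alpha)\rho\}.\label{eq:rateF}
\end{align}
If moreover $\rho\le1\le\alpha$, then
\begin{equation}
\inf_{\hp}\sup_{M\in\cS}\E\,D_\pi(M\|\hp)\asymp\rho\log(2+\alpha).
\label{eq:rateP}
\end{equation}
\end{theorem}

\begin{remark}
Rate (\ref{eq:rateF}) agrees with \cite{MD} and is included for comparison. Rates (\ref{eq:rateKL}) and (\ref{eq:rateP}) show that, for large $\alpha$, insisting on a Poisson forecast for each entry costs a factor of order $\alpha/\log\alpha$, even when the model is correct.
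\end{remark}

The number of parameters alone does not explain these bounds. If the rank constraint is placed on the natural parameters, as in \cite{Lafond}, then dropping the minimum intensity does cost a logarithm. A related effect occurs for the likelihood ratio in logistic regression \cite{CPZ}.

\begin{theorem}[Logarithmic link; lower bound]\label{thm:link}
Let the sampling be uniform with $\rho=r(d_1+d_2)/m\le1/8$. Let $\cS'$ be the set of $M\in(0,1]^{d_1\times d_2}$ for which the matrix $(\log M_{ij})$ has rank at most $2r+1$. Then
\[
\inf_{\hM}\sup_{M\in\cS'}\E\,D_\pi(M\|\hM)\ge c\,\rho\log(1/\rho).
\]
\end{theorem}

\section{Algorithms}\label{sec:alg}

\subsection{The general rule}

Fix a penalty satisfying (\ref{eq:kraft}). We define $\hp_Z(\cdot|x)$ recursively, for a training set $Z$ of $n-1$ pairs. If $n=1$, it is the distribution proportional to
\begin{equation}
g(y)=\sup_\theta e^{-4\pen(\theta)/3}p_\theta(y|x).
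\label{eq:base}
\end{equation}
If $n\ge2$, put $l=\lceil n/2\rceil$ and $b=n-l+1$. For each of the $(n-1)!$ orderings of $Z$ and each $t\in\set{b}$, do the following.
\begin{enumerate}
\item Let $q(\cdot|\cdot)$ be the rule trained on the first $l-1$ pairs.
\item Insert $x$ at position $t$ among the covariates of the other $b-1$ pairs. Call the resulting sequence $x'_1,\dots,x'_b$.
\item Let $Q$ be the distribution on $\cY^b$ proportional to
\[
G(y')=\sup_\theta e^{-\pen(\theta)}\prod_{a=1}^b p_\theta(y'_a|x'_a)^{3/4}q(y'_a|x'_a)^{1/4}.
\]
\item Take the conditional law under $Q$ of $y'_t$, given that $y'_1,\dots,y'_{t-1}$ equal their observed values.
\end{enumerate}
The rule returns the average of these conditional laws. A distribution left undefined by a zero denominator is chosen arbitrarily.

Step 3 is a weighted normalized maximum likelihood distribution \cite{Shtarkov,Grunwald}. Averaging over $t$ is the online-to-batch conversion of \cite{YB}. Treating the test covariate symmetrically with the training covariates follows \cite{FW,QRZ}. Moving the competitors toward a preliminary estimator is reminiscent of the star algorithm of \cite{Audibert}. Here they are moved geometrically, and the step is iterated.

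\subsection{Estimators for recovery and completion}

For recovery, use the model $p_X(i)=[\cA X]_i$ on $\set{m}$, indexed by the matrices $X\ge0$ with $\sum_i[\cA X]_i=1$. Take $\pen(X)=\df(X)\log1500$. Let $T=\sum_iy_i$, and let $\hp$ be the rule trained on the $T$ labels among which $i$ occurs $y_i$ times. Return
\begin{equation}
\hM\in\arg\min_{X\ge0}\ \sum_{i=1}^mD\big([\cA X]_i\,\big\|\,(T+1)\hp(i)\big).
\label{eq:proj}
\end{equation}

For completion, use the model of Theorem~\ref{thm:loo} with $\pen(X)=c_\alpha\df(X)/4$. Let $\hp_{ij}$ be the prediction at $(i,j)$ of the rule trained on the observations in $\Omega\setminus\{(i,j)\}$. To estimate intensities, first keep each counted event independently with probability $\tau=\min\{1,\epsilon/\alpha\}$. Compute $\hp_{ij}$ from the thinned counts, with $\tau\alpha$ in place of $\alpha$, and return
\begin{equation}
\hM_{ij}=\min\{\alpha,\,-\tau^{-1}\log\hp_{ij}(0)\}.
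\label{eq:int}
\end{equation}

\begin{remark}
Step 3 involves a rank-constrained maximization for every label sequence. The estimators therefore show what is statistically attainable, and are not meant for direct implementation.
\end{remark}

\section{Conclusions}

We have characterized the leave-one-out regret of discrete statistical models up to an absolute constant, and bounded it by a multiple of the number of parameters for polynomial models. For low-rank Poisson matrices this gives optimal KL bounds without a minimum intensity, without a logarithm of the dimensions, and without assumptions on the sampling probabilities. We have not obtained deviation bounds or an efficient implementation, and we do not know whether the factor $e^\epsilon$ in (\ref{eq:up2}) can be replaced by one at the optimal remainder.

\appendices

\section{Proofs for general models}

\begin{proof}[Proof of Theorem~\ref{thm:char}, part 1]
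We show by induction on $n\le n_0$ that the rule of Section~\ref{sec:alg} satisfies (\ref{eq:loo}) with $4\,\pen$.

For $n=1$, inequality (\ref{eq:kraft}) says that the function $g$ in (\ref{eq:base}) satisfies $\sum_yg(y)^{3/4}q(y)^{1/4}\le1$ for every distribution $q$. Taking $q$ proportional to $g$ on finite subsets of $\cY$ gives $\sum_yg(y)\le1$. Hence $\hp_\emptyset(y|x)\ge g(y)\ge e^{-4\pen(\theta)}p_\theta(y|x)$.

Let $n\ge2$. Then $l<n$, $b\le n$, and $l,b\ge n/2$. Fix a data set $Z$ of $n$ pairs and a parameter $\theta$, and put
\[
\bar\ell=\frac1n\sum_{a=1}^n\log p_\theta(y_a|x_a).
\]
We may assume $\bar\ell>-\infty$. For an index set $A$, let $\hp_A$ denote the rule trained on the pairs indexed by $A$. By the induction hypothesis, $\hp_A(y_a|x_a)>0$ whenever $|A|=l-1$ and $a\notin A$.

Choose a test index, an ordering of the other indices and a position $t\in\set{b}$, all uniformly at random. Insert the test index at position $l-1+t$ of the ordering. This produces a uniform permutation $\sigma$ of $\set{n}$ that is independent of $t$. Let $A$ consist of its first $l-1$ indices, and let $B$ be the sequence of its last $b$ indices.

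The function $G$ and the distribution $Q$ of step 3 depend on $\sigma$ but not on $t$. By (\ref{eq:kraft}) we have $Q(y_B)\ge G(y_B)>0$. Apply Jensen's inequality to the average that defines the rule, and then use the chain rule to sum over $t$. This gives
\[
\frac1n\sum_{a=1}^n\log\hp_{Z\setminus a}(y_a|x_a)\ \ge\ \frac1b\,\E\log Q(y_B)\ \ge\ -\frac{\pen(\theta)}b+\frac34\bar\ell+\frac1{4b}\,\E\sum_{a\in B}\log\hp_A(y_a|x_a).
\]
Let $a$ be the index at a fixed position of $B$. Then $A\cup\{a\}$ is a uniform $l$-element subset of $\set{n}$, and given this subset, $a$ is uniform in it. The induction hypothesis, applied to the subset, yields
\[
\E\log\hp_A(y_a|x_a)\ge\bar\ell-\frac{4\,\pen(\theta)}l .
\]
Therefore
\[
\frac1n\sum_{a=1}^n\log\hp_{Z\setminus a}(y_a|x_a)\ge\bar\ell-\Big(\frac1b+\frac1l\Big)\pen(\theta)\ge\bar\ell-\frac{4\,\pen(\theta)}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}, part 2]
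Take a rule that achieves $\pen$, and fix $n\le n_0$, the covariates $x_a$ and the distributions $q_a$. Let $A$ contain each index independently with probability $1/4$. The function
\[
R(y)=\E\Big[\prod_{a\in A}q_a(y_a)\prod_{a\notin A}\hp_A(y_a|x_a)\Big]
\]
is a probability distribution on $\cY^n$, because $\hp_A$ depends only on the labels indexed by $A$. It suffices to show that, for all $y$ and $\theta$,
\begin{equation}
R(y)\ge e^{-3\pen(\theta)}\prod_ap_\theta(y_a|x_a)^{3/4}q_a(y_a)^{1/4}.
\label{eq:R}
\end{equation}
We may assume the right side is positive. By (\ref{eq:loo}), all logarithms below are then finite. The set $A\setminus\{a\}$ is independent of the event $a\in A$, and $a\notin A$ is three times as likely as $a\in A$. Hence
\[
\E\sum_{a\notin A}\log\frac{p_\theta(y_a|x_a)}{\hp_A(y_a|x_a)}
=3\,\E\sum_{a\in A}\log\frac{p_\theta(y_a|x_a)}{\hp_{A\setminus\{a\}}(y_a|x_a)}\le3\,\pen(\theta),
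\]
where the last step is (\ref{eq:loo}) for the data indexed by $A$. Jensen's inequality now gives
\[
\log R(y)\ge\frac14\sum_a\log q_a(y_a)+\frac34\sum_a\log p_\theta(y_a|x_a)-3\,\pen(\theta),
\]
which is (\ref{eq:R}).

For the last assertion, note that $K\ge0$, as we may take $q_a=p_\theta(\cdot|x_a)$. A constant penalty satisfies (\ref{eq:kraft}) exactly when it is at least $K$.
\end{proof}

\section{Proofs for polynomial models}

Let $H(s)=\binom{N+ks}{N}$ be the dimension of the space of polynomials on $\R^N$ of degree at most $ks$. We need two elementary lemmas. The first is the classical property of Fekete points.

\begin{lemma}\label{lem:fekete}
For every finite nonempty $W\subset\R^N$ and every integer $s\ge0$, there is a subset $W(s)\subseteq W$ of at most $H(s)$ points such that
\[
\max_{\theta\in W}|f(\theta)|\le\sum_{\theta\in W(s)}|f(\theta)|
\]
for all real polynomials $f$ of degree at most $ks$.
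\end{lemma}

\begin{proof}
Let $f_1,\dots,f_h$, with $h\le H(s)$, be a basis for the restrictions of these polynomials to $W$. Put $v(\theta)=(f_1(\theta),\dots,f_h(\theta))$. Choose $\theta_1,\dots,\theta_h\in W$ to maximize $|\det(v(\theta_1),\dots,v(\theta_h))|$. The maximum is positive. By Cramer's rule, each $v(\theta)$ with $\theta\in W$ is a linear combination of the $v(\theta_i)$ with coefficients in $[-1,1]$. Take $W(s)=\{\theta_1,\dots,\theta_h\}$.
\end{proof}

\begin{lemma}\label{lem:complex}
Let $u,v\ge0$, let $z\in\mathbb{C}$ have modulus $e$, and put $w=u+z(v-u)$. Then
\[
|w|-\mathrm{Re}\,w\le21(\sqrt v-\sqrt u)^2.
\]
\end{lemma}

\begin{proof}
Put $h=\sqrt v-\sqrt u$. Then $w=u+2z\sqrt u\,h+zh^2=(\sqrt u+zh)^2+z(1-z)h^2$. Expanding $|\sqrt u+zh|^2$ gives
\[
|w|-\mathrm{Re}\,w\le\big(|z|^2-\mathrm{Re}\,z+|z||1-z|\big)h^2\le2e(e+1)h^2\le21h^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
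We may assume that $\Theta$ is finite, since each finite partial sum over $y$ is approximated arbitrarily well using a finite subset of $\Theta$. Write $P_\theta(y)=\prod_ap_\theta(y_a|x_a)$ and $q(y)=\prod_aq_a(y_a)$. For $f\ge0$ on $\cY^n$ put
\[
\langle f\rangle=\sum_yf(y)^{3/4}q(y)^{1/4}.
\]
This functional is monotone and subadditive, and $\langle f\rangle\le\|f\|_1^{3/4}$ by H\"older's inequality. We must bound $\langle\max_\theta P_\theta\rangle$.

\emph{Step 1: one observation.} For each $a$ we construct numbers $u_a(\theta)\ge0$ and a function $f_a(\theta,z,y)$, entire in $z$, with the following properties. At $z=1$ it equals $p_\theta(y|x_a)$. Its coefficient of $z^s$ is a real polynomial in $\theta$ of degree at most $ks$. Finally,
\begin{equation}
\sum_{y\in\cY}|f_a(\theta,z,y)|\le e^{21Lu_a(\theta)}\quad\text{for }|z|=e,\qquad
\sum_{y\in\cY}\sqrt{p_\theta(y|x_a)q_a(y)}\le e^{-u_a(\theta)/2}.
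\label{eq:one}
\end{equation}

Under (P1), take
\[
f_a=q_a(y)+z\big(p_\theta(y|x_a)-q_a(y)\big),\qquad u_a=\sum_y\Big(\sqrt{p_\theta(y|x_a)}-\sqrt{q_a(y)}\Big)^2.
\]
Since $\sum_yf_a=1$, Lemma~\ref{lem:complex} bounds the first sum in (\ref{eq:one}) by $1+21u_a$. The second sum equals $1-u_a/2$.

Under (P2), let $\mu$ maximize the continuous function $\Lambda(v)=\sum_y\sqrt{\phi_v(y)q_a(y)}$ over $[0,\alpha]$. It does not depend on $\theta$. Put $v=g_{x_a}(\theta)$, $h=\sqrt v-\sqrt\mu$ and $w=\mu+z(v-\mu)$. Take $f_a=e^{-w}w^y/y!$ and $u_a=h^2/L$. The coefficient of $z^s$ is a real multiple of $(v-\mu)^s$. The first sum in (\ref{eq:one}) equals $e^{|w|-\mathrm{Re}\,w}$, which is at most $e^{21h^2}$ by Lemma~\ref{lem:complex}. For the second sum, the choice of $\mu$ and the Cauchy-Schwarz inequality give
\[
\Lambda(v)^2\le\Big(\frac{\Lambda(v)+\Lambda(\mu)}2\Big)^2\le\frac14\sum_y\Big(\sqrt{\phi_v(y)}+\sqrt{\phi_\mu(y)}\Big)^2=\frac{1+e^{-h^2/2}}2\le1-\frac{h^2}{4+2\alpha}\le e^{-u_a}.
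\]
Here we used $1-e^{-x}\ge x/(1+x)$ and $h^2\le\alpha$.

\emph{Step 2: expansion of the likelihood.} Put $u(\theta)=\sum_au_a(\theta)$, and write
\[
\prod_af_a(\theta,z,y_a)=\sum_{s\ge0}z^sF_{s,\theta}(y).
\]
Each $F_{s,\theta}(y)$ is a polynomial in $\theta$ of degree at most $ks$, and $P_\theta=\sum_sF_{s,\theta}$. Apply Cauchy's integral formula on $|z|=e$, sum over $y$, and use the first bound in (\ref{eq:one}). This gives the first inequality below. The second follows from the Cauchy-Schwarz inequality and the second bound in (\ref{eq:one}):
\begin{equation}
\|F_{s,\theta}\|_1\le e^{21Lu(\theta)-s},\qquad
\langle P_\theta\rangle\le\Big(\sum_y\sqrt{P_\theta(y)q(y)}\Big)^{1/2}\le e^{-u(\theta)/4}.
\label{eq:two}
\end{equation}

\emph{Step 3: one shell.} For an integer $j\ge1$, let $W=\{\theta:4(j-1)\le u(\theta)<4j\}$, and suppose it is nonempty. Put $S=\lfloor172Lj\rfloor$. For each $y$, apply Lemma~\ref{lem:fekete} to the polynomial $\sum_{s\le S}F_{s,\theta}(y)$, and separately to each $F_{s,\theta}(y)$ with $s>S$. Since $|\sum_{s\le S}F_{s,\theta}|\le P_\theta+\sum_{s>S}|F_{s,\theta}|$, we obtain the pointwise bound
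\[
\max_{\theta\in W}P_\theta\le\sum_{\theta\in W(S)}P_\theta+\mathcal{E},\qquad
\mathcal{E}=\sum_{s>S}\Big(\sum_{\theta\in W(S)}|F_{s,\theta}|+\sum_{\theta\in W(s)}|F_{s,\theta}|\Big).
\]
The sets $W(s)$ do not depend on $y$. From $H(s)=\prod_{i=1}^N(1+ks/i)$ we have
\[
H(s)\le k^N\binom{N+s}N,\qquad H(S)\le(172kL)^N\binom{N+j}N.
\]
Recall that $\sum_{s\ge0}\binom{N+s}Nx^s=(1-x)^{-N-1}$ for $0\le x<1$. For $s>S$ we have $e^{-s/2}\le e^{-86Lj}$. So (\ref{eq:two}) gives
\[
\|\mathcal{E}\|_1\le2\sum_{s>S}H(s)e^{84Lj-s}\le2e^{-2j}\sum_{s\ge0}H(s)e^{-s/2}\le5.1\,(2.55k)^Ne^{-2j}.
\]
Using (\ref{eq:two}) once more,
\[
\Big\langle\max_{\theta\in W}P_\theta\Big\rangle\le(172kL)^N\binom{N+j}Ne^{1-j}+5.1\,(2.55k)^Ne^{-3j/2}.
\]

\emph{Step 4: summing the shells.} Over $j\ge1$, the first terms add up to at most
\[
e\,(1-e^{-1})^{-N-1}(172kL)^N\le4.4\,(273kL)^N.
\]
The second terms add up to at most $1.5\,(2.55k)^N$. The total is at most $6(273kL)^N$.
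\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:sum}, the constant $N\log(1638kL)$ satisfies (\ref{eq:kraft}). Apply Theorem~\ref{thm:char}, noting that $4\log1638<30$. The risk bound is (\ref{eq:risk}) with $n+1$ pairs.
\end{proof}

The next lemma handles all ranks at once.

\begin{lemma}\label{lem:rank}
Let $\Theta$ be a set of $d_1$-by-$d_2$ matrices. Suppose (P1) or (P2) holds with polynomials that are linear in the matrix. Then $\pen(X)=\df(X)\log(1500L)$ satisfies (\ref{eq:kraft}) for all sizes.
\end{lemma}

\begin{proof}
The matrices in $\Theta$ with $\df(X)=r(d_1+d_2)$ can be written as $UV^\intercal$, with $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$. They form a model with $N=r(d_1+d_2)\ge2r$ and $k=2$. By Lemma~\ref{lem:sum}, the left side of (\ref{eq:kraft}) is at most $6\sum_{r\ge1}(546/1500)^{2r}<1$.
\end{proof}

Both matrix models of Section~\ref{sec:alg} contain a positive constant matrix, under which every label has positive probability. By (\ref{eq:loo}), the corresponding rules give positive probability to every label. We use this below.

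\section{Proofs for matrix recovery}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
For nonnegative vectors write $D(\mu\|\nu)=\sum_iD(\mu_i\|\nu_i)$. For distributions $p,q$ and numbers $s,t>0$,
\begin{equation}
D(sp\|tq)=D(s\|t)+s\,\KL(p\|q).
\label{eq:split}
\end{equation}
Put $\mu=\cA M$, $s=\sum_i\mu_i$ and $\nu=(T+1)\hp$. We first show that $\E D(\mu\|\nu)\le D_{\cA}(M\|X)+30\,\df(X)$ for every $X\ge0$.

If $s=0$, then $D(\mu\|\nu)=1$. If $s>0$ and $\cA X=0$, the right side is infinite. Otherwise let $X'$ be the multiple of $X$ with $\sum_i[\cA X']_i=1$. Given $T$, the training labels are distributed as an unordered i.i.d.\ sample from $\mu/s$. Apply Lemma~\ref{lem:rank}, Theorem~\ref{thm:char} and (\ref{eq:risk}), and subtract the entropy of $\mu/s$. This gives
\[
\E\big[\KL(\mu/s\,\|\,\hp)\,\big|\,T\big]\le\KL(\mu/s\,\|\,\cA X')+\frac{4\,\df(X)\log1500}{T+1}.
\]
Since $T\sim\mathrm{Poisson}(s)$, we have $\E[s/(T+1)]=1-e^{-s}\le1$. By Jensen's inequality,
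\[
\E D(s\|T+1)=1+s\,\E\log\frac s{T+1}\le1.
\]
Using (\ref{eq:split}) for $\nu$ and for $\cA X$, and then $\df(X)\ge2$, we obtain
\[
\E D(\mu\|\nu)\le D_{\cA}(M\|X)+4\,\df(X)\log1500+1\le D_{\cA}(M\|X)+30\,\df(X).
\]

It remains to check that the projection (\ref{eq:proj}) does not increase the loss. This is the Pythagorean inequality of \cite{Csiszar}, whose proof we recall. The set $\{\cA X:X\ge0\}$ is a closed convex cone that contains $\mu$ and a positive vector. The function $D(\cdot\|\nu)$ is continuous and coercive, so it has a minimizer $\bar\mu=\cA\hM$ on the cone. This minimizer is positive, since $u\log u$ has derivative $-\infty$ at zero. First-order optimality gives
\[
0\le\sum_i(\mu_i-\bar\mu_i)\log\frac{\bar\mu_i}{\nu_i}=D(\mu\|\nu)-D(\mu\|\bar\mu)-D(\bar\mu\|\nu).
\]
Hence $D_{\cA}(M\|\hM)\le D(\mu\|\nu)$. The lower bound for denoising is proved together with Theorem~\ref{thm:low}.
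\end{proof}

\section{Proofs for matrix completion}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
Apply Lemma~\ref{lem:rank} with $L=4+2\alpha$, and then Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Generate counts $Y_{ij}$ at all entries, independently of $\Omega$. The distribution $\hp_{ij}$ depends only on the other entries. It is therefore independent of $Y_{ij}$ and of the event $(i,j)\in\Omega$. Taking expectations in (\ref{eq:loo}) for the observed data gives
\[
\sum_{i,j}\pi_{ij}\,\E\log\frac1{\hp_{ij}(Y_{ij})}\le\sum_{i,j}\pi_{ij}\,\E\log\frac1{\phi_{X_{ij}}(Y_{ij})}+c_\alpha\df(X).
\]
Subtracting the finite entropies of the $Y_{ij}$ and dividing by $m$ proves (\ref{eq:up1}).

The thinned counts are Poisson with means $\tau M_{ij}$, and $\tau\alpha\le\epsilon\le1$. Also $c_{\tau\alpha}\le4\log9000<37$ and $D(\tau u\|\tau v)=\tau D(u\|v)$. So (\ref{eq:up1}), applied to the thinned counts, gives
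\begin{equation}
\E\,D_\pi(\tau M\|\hp)\le\tau D_\pi(M\|X)+37\,\df(X)/m.
\label{eq:thin}
\end{equation}
Fix an entry and put $u=\tau M_{ij}$, $v_0=-\log\hp_{ij}(0)$ and $v=\tau\hM_{ij}=\min\{v_0,\tau\alpha\}$. Let $\psi(t)$ be the KL divergence between the Bernoulli laws with parameters $e^{-u}$ and $e^{-t}$. Then
\[
\psi(u)=0,\qquad\psi'(t)=\frac{e^{-u}-e^{-t}}{1-e^{-t}}.
\]
In particular $\psi$ increases on $[u,\infty)$. Recording only whether the count is zero cannot increase the KL divergence, so
\[
\KL(\phi_u\|\hp_{ij})\ge\psi(v_0)\ge\psi(v).
\]
For $0<t\le\epsilon$, the derivative $\psi'(t)$ has the sign of $\partial_tD(u\|t)=(t-u)/t$ and at least $e^{-\epsilon}$ times its modulus. Integrating from $u$ to $v$ gives
\[
\psi(v)\ge e^{-\epsilon}D(u\|v)=e^{-\epsilon}\tau D(M_{ij}\|\hM_{ij}).
\]
Together with (\ref{eq:thin}), this proves (\ref{eq:up2}).
\end{proof}

\subsection{Lower bounds}

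Assume $d_1\ge d_2$ without loss of generality, and put $p=m/(d_1d_2)$. Then $\rho/2\le r/(pd_2)\le\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Truncating $\hM$ to $[0,\alpha]$ increases neither loss. For $u,v\in[0,\alpha]$, strong convexity of $D(\cdot\|v)$ gives $(u-v)^2\le2\alpha D(u\|v)$. So for (\ref{eq:rateKL}) and (\ref{eq:rateF}) it suffices to bound the KL risk from above and the squared risk from below. The upper bound follows from (\ref{eq:up2}) with $\epsilon=1$ and $X=M$, and from the constant estimator $\alpha$, whose loss is at most $\alpha$. The upper bound in (\ref{eq:rateP}) is (\ref{eq:up1}).

For the lower bounds, take $r$ disjoint groups of $w$ columns. A \emph{block} is the intersection of a row with a group. Let $M$ be constant on each block, with independent values on different blocks, and zero elsewhere. Then $\rank(M)\le r$, and the blocks cover a fraction $rw/d_2$ of the entries. The data outside a block are independent of its value and of the data inside it.

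First let each value be uniform on $\{\alpha,(\sqrt\alpha-h)^2\}$, where $0<h\le\sqrt\alpha$. These two values differ by at least $h\sqrt\alpha$. The two laws $P,P'$ of the data in a block have affinity
\[
\eta=\sum\sqrt{PP'}=\big(1-p+pe^{-h^2/2}\big)^w\ge\max\big\{(1-p)^w,\ e^{-pwh^2/2}\big\}.
\]
Since $\sum\min\{P,P'\}\ge\eta^2/2$, the Bayes squared error at each entry of the block is at least $\eta^2h^2\alpha/8$. We make two choices of $w$ and $h$.
\begin{enumerate}
\item Take $w=\lfloor d_2/r\rfloor$ and $h^2=\min\{\alpha,1/(pw)\}$. Then $\eta\ge e^{-1/2}$, $rw/d_2\ge1/2$ and $1/(pw)\ge\rho/2$. The squared error per entry is at least $c\,\alpha\min\{\alpha,\rho\}$.
\item Take $w=\lfloor\min\{d_2/r,1/p\}\rfloor$ and $h^2=\alpha$. As $p\le1/2$, we have $\eta\ge(1-p)^w\ge1/4$. Also $rw/d_2\ge\min\{1,\rho\}/4$. The squared error per entry is at least $c\,\alpha^2\min\{1,\rho\}$.
\end{enumerate}
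The first choice proves the lower bound in (\ref{eq:rateF}) for $\alpha\le1$, and the second proves it for $\alpha\ge1$. The first choice is also valid for $p=1$. With $\alpha=1$ it gives total KL risk at least $c\,r(d_1+d_2)$, which is the lower bound in Theorem~\ref{thm:rec}.

For (\ref{eq:rateP}), keep the second choice of $w$, and let the block values be copies of a random variable $U\in[0,\alpha]$. With probability at least $1/4$, no entry of a given block is sampled. On that event, the Bayes risk at each of its entries is at least the mutual information $I(U;Y)$, where $Y\sim\mathrm{Poisson}(U)$. It remains to choose $U$ with $I(U;Y)\ge c\log(2+\alpha)$.

Let $U$ be uniform on the $J=\lfloor\sqrt\alpha/5\rfloor+1$ points $25i^2$, $0\le i<J$. We have $\E(\sqrt Y-\sqrt U)^2\le1$, because $(\sqrt Y-\sqrt U)^2\le(Y-U)^2/U$ when $U>0$. Rounding $\sqrt Y$ to a multiple of $5$ therefore recovers $U$ with probability at least $0.84$. Fano's inequality gives $I(U;Y)\ge0.84\log J-\log2$. This suffices when $\alpha$ exceeds an absolute constant. For smaller $\alpha\ge1$, take $U$ uniform on $\{0,1\}$.
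\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Put $w=\lfloor1/p\rfloor$ and $J=\lfloor1/\rho\rfloor\ge8$, so that $rJw\le d_2$. Take $rJ$ disjoint groups of $w$ columns, and arrange them into $r$ bands of $J$ groups. Let $t(j)\in\set{rJ}$ be the number of the group containing column $j$, with $t(j)=0$ for unused columns. For each row $i$ and band $a$, choose a group $t_{ia}$ of that band, uniformly and independently. For $\lambda>0$ set
\[
\log M_{ij}=-\lambda\prod_{a=1}^r\big(t(j)-t_{ia}\big)^2.
\]
Each row is a polynomial of degree $2r$ in $t(j)$, so $M\in\cS'$. As $\lambda\to\infty$, the matrix $M$ tends to the indicator of the chosen groups. By Fatou's lemma, the risk of a fixed estimator is lower semicontinuous in $M$. It is therefore enough to bound the Bayes risk for these indicator matrices.

Fix a row and a band, and condition on $\Omega$. Let $n_g$ be the number of sampled entries of this row in group $g$ of the band. With probability $\omega=J^{-1}\sum_ge^{-n_g}$, no positive count is observed in this row and band. On that event, the posterior probability of group $g$ is $\gamma_g=e^{-n_g}/(J\omega)\le1/(J\omega)$. An estimate $v$ at an entry of group $g$ then has posterior loss
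\[
\gamma_g\log(1/v)-\gamma_g+v\ \ge\ \gamma_g\log(1/\gamma_g)\ \ge\ \gamma_g\log(J\omega).
\]
So the row and band contribute at least $w\,\E[\omega\log(J\omega)]$ to the total loss. We have $\E\omega\ge e^{-pw}\ge e^{-1}$. The function $x\log(Jx)$ is convex, and it increases for $x\ge e^{-1}$. The contribution is thus at least $we^{-1}\log(J/e)$. Summing over the $d_1r$ rows and bands and dividing by $d_1d_2$ gives
\[
\E\,D_\pi(M\|\hM)\ge\frac{rw}{e\,d_2}\log\frac Je\ge\frac\rho{4e}\log\frac Je\ge c\,\rho\log\frac1\rho.\qedhere
\]
\end{proof}

\end{document}
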